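# Order-Optimal Distributed Rejection of Persistent Disturbances and the Localization Radius of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately single-integrator agents on a known connected undirected graph can agree under unknown persistent disturbances. The agents run in discrete time, measure only relative states (without noise), and pass messages of unrestricted size one hop per step. Let $\rho$ be the smallest number of hops within which a symmetric matrix with zero row sums approximates the projection onto the column space of the Laplacian to accuracy $1/2$. Suppose that the disturbance and its increments are bounded by $w^*$ and $\dot w^*$ in the $\ell_p$ norm, $1<p<\infty$. We prove that the best ultimate bound on the $\ell_p$ disagreement, over deterministic controllers that may be nonlinear and time-varying, is $\min\{\rho w^*,\rho^2\dot w^*\}$ up to factors depending only on $p$. An explicit integral controller with bounded inputs attains this order. Linear controllers attain it on all graphs if and only if $p=2$. We also show that $\rho$ is not equivalent to the diameter, the square root of the Laplacian condition number, or the radius at which sets expand.

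## I. Introduction

Integral action is a standard way to make consensus and formation protocols withstand persistent disturbances (see [1], [2] and their references). Results of this kind certify a particular controller. In this paper, we ask how small the disagreement can be made by *any* distributed controller on a given graph.

Our starting point is an idea of Yucelen and Egerstedt [1]. They observe that the integrator should act on an error projected onto the column space of the Laplacian. Since this projection needs global information, they replace it by a one-hop version, and they add leakage when the disturbances vary in time. We show that the ability to localize this projection is what limits every controller. Specifically, we define the *localization radius* $\rho$ of a graph and prove the following for discrete-time agents with exact relative measurements and unrestricted messages that travel one hop per step.

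1. On every connected undirected graph and for $1<p<\infty$, the optimal ultimate bound in $\ell_p$ has order $\min\{\rho w^*,\rho^2\dot w^*\}$, with constants depending only on $p$ (Theorem V.1). Thus one number, obtained by semidefinite programming, governs the nonlinear problem in all of these norms.
2. A linear controller attains this order when $p=2$. For every other $p$ in this range, all linear controllers lose an unbounded factor on hypercubes (Theorem VII.1).
3. The radius $\rho$ is within a factor of order $\sqrt{\log n}$ of the radius at which all sets of at most half of the $n$ agents expand. It can nevertheless be arbitrarily large when these sets expand in one hop (Section VI).

The diameter determines $\rho$ only up to a factor of order $\log n$. That factor decides whether the accuracy can be independent of the network size, and the theorem leaves no such factor.

Earlier limitations mostly concern special graphs or special controllers. Linear feedback on lattices is treated in [3], [4], identical nonlinear controllers on a chain in [5], and a class of nonlinear averaging rules on a line in [6]. Gradient clock synchronization [7], [8] has tight bounds for a different criterion, the largest error between neighbors. Optimal signed weights for linear averaging are computed in [9], and $\rho$ is defined by applying that program to powers of the graph. Chebyshev acceleration is optimal for the worst graph with a given condition number [10].

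Two lines of work are closest to ours. First, linear decisions are optimal in static quadratic team problems, both Gaussian [11] and minimax [12]. This suggests the case $p=2$, and our Gaussian averaging argument is in that spirit. Second, under a bounded geometry assumption, [13] characterizes the sequences of spaces whose averaging projection is a limit of local operators. Neither gives estimates for nonlinear controllers in $\ell_p$. Our nonlinear projection borrows the threshold decomposition of stack filters [14], and the independence of $p$ is analogous to Matoušek's extrapolation of Poincaré inequalities [15].

Section II defines the localization radius, and Section III states the problem and the controller. Section IV analyzes the controller, and Section V proves the matching lower bound. Section VI estimates the radius, and Section VII treats linear controllers. Examples and conclusions are in Sections VIII and IX.

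We write $\mathbf 1$ for the vector of ones, $\mathbf 1_A$ for the indicator vector of a set $A$, $|A|$ for its cardinality, and $I$ for the identity matrix. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm and the matrix norm it induces, and $p'=p/(p-1)$. For symmetric matrices, $M\succeq N$ means that $M-N$ is nonnegative-definite. The *disagreement* of $x\in\mathbb R^n$ is the seminorm $|x|_p\triangleq\min_c\|x-c\mathbf 1\|_p$.

## II. Preliminaries

### A. Graphs and Local Maps

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The set of nodes within distance $r$ of a node $i$, or of a set $A$, is $\mathcal B_r(i)$, or $\mathcal B_r(A)$.

A map $F:\mathbb R^n\to\mathbb R^n$ is *$r$-local* if each $F_i(z)$ depends only on the entries of $z$ in $\mathcal B_r(i)$. The same term applies to matrices. Radii add under composition, and transposition preserves them. The map is *equivariant* if $F(z+c\mathbf 1)=F(z)+c\mathbf 1$ for all $z$ and $c$. A function is *regular* if it is Borel measurable and bounded on bounded sets.

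### B. Localized Projections

Let $J\triangleq\mathbf 1\mathbf 1^{\mathrm T}/n$. Then $P\triangleq I-J$ is the orthogonal projection onto the column space of $\mathcal L$, and $|x|_p\le\|Px\|_p\le2|x|_p$.

**Definition II.1.** The *localization radius* $\rho$ of $\mathcal G$ is the least integer $r\ge1$ for which there is an $r$-local matrix $Q$ with
$$Q=Q^{\mathrm T},\qquad Q\mathbf 1=0,\qquad\|Q-P\|_2\le\tfrac12.\tag{1}$$

Taking $Q=P$ shows that $\rho\le D$. For each $r$, (1) is a semidefinite feasibility problem with no sign constraints on the entries. If $Q$ satisfies (1), then
$$\|(I-Q)^m-J\|_2\le2^{-m},\qquad m\ge1.\tag{2}$$

## III. Problem Formulation

Consider the multiagent system
$$x(t+1)=x(t)+u(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{3}$$
where the unknown disturbance satisfies
$$\|w(t)\|_p\le w^*,\qquad\|w(t+1)-w(t)\|_p\le\dot w^*,\tag{4}$$
with $w^*>0$ and $\dot w^*\ge0$. For $p=2$, this is the discrete-time form of the disturbance class in [1].

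Each agent measures its state relative to its neighbors, and information travels one hop per step. Accordingly, a controller is *admissible* if each $u_i(t)$ is a regular function of
$$\bigl\{x_j(s)-x_i(s):\ 0\le s\le t,\ j\in\mathcal B_{t-s+1}(i)\bigr\}.\tag{5}$$
This function may depend on $i$, $t$, $\mathcal G$, $p$, $w^*$, and $\dot w^*$. The data (5) determine the data that each neighbor had one step earlier, so every deterministic protocol with regular updates is covered, whatever its memory and messages. The controller is *linear* if all these functions are linear.

The *ultimate bound* of a controller is the supremum of $\limsup_{t\to\infty}|x(t)|_p$ over all $x_0$ and all $w$ satisfying (4). We denote by $\mathcal E_p$ its infimum over admissible controllers.

Both restrictions in (5) matter. With instantaneous communication, the agents could apply $P$ itself. With absolute measurements, each agent could estimate its own disturbance without the network. The main controller of [1] also depends on $x$ only through $\mathcal Lx$, although its variant for reaching a constant point does not.

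### A. Proposed Controller

Let $1\le p<\infty$, and let $Q$ be a $\rho$-local solution of (1). Define
$$m\triangleq\lceil2p\rceil+2,\qquad T\triangleq m\rho,\qquad\Phi\triangleq(I-Q)^m,\qquad\kappa\triangleq\min\{1,T\dot w^*/w^*\}.$$
Let $\chi(s)\triangleq\min\{1,\max\{0,2s-\frac12\}\}$, which equals $0$ for $s\le\frac14$ and $1$ for $s\ge\frac34$. For $z\in\mathbb R^n$, write $A_c\triangleq\{j:z_j>c\}$. The *nonlinear localized projection* is
$$\mathcal Q_i(z)\triangleq\int_{-\infty}^{\infty}\Bigl[(\mathbf 1_{A_c})_i-\chi\bigl((\Phi\mathbf 1_{A_c})_i\bigr)\Bigr]\,\mathrm dc.\tag{6}$$
Since $\Phi\mathbf 1=\mathbf 1$, the integrand vanishes unless $c$ lies between the extreme entries of $z$ in $\mathcal B_T(i)$. The map $\mathcal Q$ is regular and $T$-local, and $\mathcal Q(z+c\mathbf 1)=\mathcal Q(z)$.

The controller is updated every $T$ steps. Let $X_l\triangleq x(lT)$, and apply $u(t)=U_l/T$ for $lT\le t<(l+1)T$. Set $U_0=U_1=\hat W_1=0$ and, for $l\ge2$,
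$$\hat X_l=X_{l-1}+U_{l-1}+\hat W_{l-1},\tag{7}$$
$$Z_l=X_{l-1}-X_{l-2}-U_{l-2}-\hat W_{l-1},\tag{8}$$
$$\hat W_l=(1-\kappa)\bigl(\hat W_{l-1}+\mathcal Q(Z_l)\bigr),\tag{9}$$
$$U_l=-\mathcal Q(\hat X_l)-\hat W_l.\tag{10}$$

At time $lT$, agent $i$ needs only the differences between entries of $\hat X_l$, and between entries of $Z_l$, within $\mathcal B_T(i)$. These involve relative states and controller variables that are at least $T$ steps old. By induction, the controller is admissible.

### B. Discussion

The ingredients of (7)–(10) are those of [1]: a predicted state, an integrator driven by a locally projected error, and leakage. The difference lies in the projection. It reaches a distance of order $\rho$, and it acts separately on each level set of its argument.

If $\chi$ were the identity, (6) would reduce to $(I-\Phi)z$. The signed matrix $\Phi$ contracts disagreement in $\ell_2$, but it may amplify it in other norms. Saturation prevents this, since an agent's error on any one level set is then at most one. The integral in (6) is a finite sum once the entries in $\mathcal B_T(i)$ are sorted.

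## IV. Stability Analysis

Throughout this section, $F(z)\triangleq z-\mathcal Q(z)$.

### A. Supporting Lemma

**Lemma IV.1.** For all $z\in\mathbb R^n$,
$$|F(z)|_p\le\tfrac12|z|_p,\qquad\|\mathcal Q(z)\|_p\le6|z|_p.\tag{11}$$

**Proof.** The left sides do not change when a multiple of $\mathbf 1$ is added to $z$. Hence it suffices to prove (11) with $\|z\|_p$ on the right.

Let $\mu_c\triangleq|A_c|/n$, $s_c\triangleq\min\{|A_c|,n-|A_c|\}$, and $\delta\triangleq2^{-m}\le\frac18$. Let $h(c)=1$ for $c<0$ and $h(c)=0$ otherwise. Then
$$F_i(z)=\int\bigl[\chi((\Phi\mathbf 1_{A_c})_i)-h(c)\bigr]\,\mathrm dc .$$
We compare $F_i(z)$ with $\tau\triangleq\int[\chi(\mu_c)-h(c)]\,\mathrm dc$, using
$$e_i(c)\triangleq\bigl|\chi((\Phi\mathbf 1_{A_c})_i)-\chi(\mu_c)\bigr|\in[0,1].$$

By (2) and $(\Phi-J)\mathbf 1=0$, we have $\|\Phi\mathbf 1_{A_c}-\mu_c\mathbf 1\|_2\le\delta\sqrt{s_c}$. If $s_c\le n/8$, then $e_i(c)\ne0$ requires $|(\Phi\mathbf 1_{A_c})_i-\mu_c|>\frac18$, which holds for at most $64\delta^2s_c$ agents. If $s_c>n/8$, then the Cauchy–Schwarz inequality gives $\sum_ie_i(c)\le2\delta\sqrt{ns_c}$. In both cases,
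$$\sum_ie_i(c)\le8\delta s_c.\tag{12}$$

Among functions $e:\mathbb R\to[0,1]$ with a given integral, $\int|c|^{p-1}e(c)\,\mathrm dc$ is smallest for the indicator of an interval centered at zero. Therefore,
$$|F_i(z)-\tau|^p\le\Bigl(\int e_i(c)\,\mathrm dc\Bigr)^p\le2^{p-1}\int p|c|^{p-1}e_i(c)\,\mathrm dc.\tag{13}$$
Using $s_c\le|A_c|$ for $c>0$ and $s_c\le n-|A_c|$ for $c<0$, we have $\int p|c|^{p-1}s_c\,\mathrm dc\le\|z\|_p^p$. Summing (13) over $i$ and applying (12) yields
$$\|F(z)-\tau\mathbf 1\|_p^p\le2^{p+2-m}\|z\|_p^p\le2^{-p}\|z\|_p^p,$$
which is the first inequality.

Next, let $c_0\triangleq(4/n)^{1/p}\|z\|_p$. Markov's inequality gives $\mu_c\le\frac14$ for $c>c_0$ and $\mu_c\ge\frac34$ for $c<-c_0$. Thus $|\tau|\le c_0$ and $\|\tau\mathbf 1\|_p\le4\|z\|_p$. It follows that $\|\mathcal Q(z)\|_p\le(1+\frac12+4)\|z\|_p$. $\square$

### B. Ultimate Bound

**Theorem IV.1.** Let $1\le p<\infty$ and $b\triangleq\min\{Tw^*,T^2\dot w^*\}$. Under (4), the controller (7)–(10) gives
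$$\limsup_{t\to\infty}|x(t)|_p\le26b$$
for every $x_0$. If $\dot w^*=0$, then $|x(t)|_p\to0$ exponentially.

**Proof.** Let $W_l\triangleq\sum_{t=lT}^{(l+1)T-1}w(t)$, so that $X_{l+1}=X_l+U_l+W_l$. By (4),
$$\|W_l\|_p\le Tw^*,\qquad\kappa\|W_l\|_p\le b,\qquad\|W_{l+1}-W_l\|_p\le2b.$$
Equation (8) says that $Z_l=W_{l-2}-\hat W_{l-1}$. Then (9) becomes $\hat W_l=(1-\kappa)(W_{l-2}-F(Z_l))$, and hence
$$Z_{l+1}=(1-\kappa)F(Z_l)+\kappa W_{l-2}+(W_{l-1}-W_{l-2}).$$
Lemma IV.1 gives $|Z_{l+1}|_p\le\frac12|Z_l|_p+3b$. Since $Z_2=W_0$,
$$|Z_l|_p\le2^{2-l}Tw^*+6b.\tag{14}$$

The prediction error is $X_l-\hat X_l=Z_l+W_{l-1}-W_{l-2}$, so
$$|X_l-\hat X_l|_p\le2^{2-l}Tw^*+8b.\tag{15}$$
Furthermore, (7) and (10) give $\hat X_{l+1}=F(\hat X_l)+(X_l-\hat X_l)$. Therefore,
$$|\hat X_{l+1}|_p\le\tfrac12|\hat X_l|_p+2^{2-l}Tw^*+8b.\tag{16}$$
It follows that $\limsup|\hat X_l|_p\le16b$ and $\limsup|X_l|_p\le24b$.

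Finally, for $0\le s\le T$,
$$x(lT+s)=\Bigl(1-\frac sT\Bigr)X_l+\frac sTX_{l+1}+\sum_{t=lT}^{lT+s-1}\Bigl(w(t)-\frac{W_l}T\Bigr).$$
Each summand has norm at most $\min\{2w^*,T\dot w^*\}$, so the sum has norm at most $2b$. This proves the bound. If $b=0$, then (15) and (16) give $|X_l|_p=O(l\,2^{-l})$. $\square$

### C. Boundedness of the Control Signal

**Proposition IV.1.** In Theorem IV.1, $\|u(t)\|_p\le6|x_0|_p/T+156w^*$ for all $t\ge0$.

**Proof.** By (9) and (11), $\|\hat W_l\|_p\le(1-\kappa)\|\hat W_{l-1}\|_p+6|Z_l|_p$. On iterating, the first term of (14) contributes at most $12Tw^*$. The second contributes nothing if $b=0$, and at most $36b/\kappa=36Tw^*$ otherwise.

Since $\hat X_2=x_0+W_0$ and $b\le Tw^*$, (16) gives $|\hat X_l|_p\le|x_0|_p+18Tw^*$. The claim follows from (10) and (11). $\square$

**Remark IV.1.** These two proofs use only (11), the $T$-locality of $\mathcal Q$, and its invariance under common shifts. For $p=2$, the linear map $\mathcal Q(z)=Qz$ has these properties with $T=\rho$. The controller is then linear and satisfies $\mathbf 1^{\mathrm T}u(t)=0$.

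### D. Formation Problem

For a known target formation $\zeta\in\mathbb R^n$, the displacement $x-\zeta$ obeys (3). Its relative values carry the same information as those of $x$. Hence all upper and lower bounds in this paper also hold for the formation error $|x-\zeta|_p$.

## V. Optimality among Nonlinear Controllers

We now show that a localized projection can be extracted from any controller with a small ultimate bound. No bound on the control effort is assumed, and the value on which the agents agree may be arbitrary.

### A. Supporting Lemmas

**Lemma V.1.** Let $\dot w^*>0$. Suppose that an admissible controller gives $\limsup|x(t)|_p<\gamma$ for $x_0=0$ and every $w$ satisfying (4). For an integer $k\ge1$, let $a_k\triangleq\min\{kw^*,k^2\dot w^*\}$. Then there is a regular, equivariant, $2k$-local map $F$ such that
$$|F(z)|_p\le\gamma/a_k\quad\text{whenever}\quad\|z\|_p\le1.\tag{17}$$
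If the controller is linear, then $F$ can be chosen linear. In all cases, $\gamma\ge a_1$.

**Proof.** A *pulse* in direction $z$ starting at time $t_0$ is the disturbance
$$w(t_0+s)=\frac{a_k}{k^2}\min\{s,2k-s\}\,z,\qquad0\le s<2k.$$
Its sum is $a_kz$. Every concatenation of pulses with $\|z\|_p\le1$ satisfies (4).

There is a finite sequence of such pulses, ending at some time $t_0\ge0$, after which every further such pulse gives $|x(t_0+2k)|_p\le\gamma$. Otherwise, we could choose pulses successively so that the disagreement exceeds $\gamma$ infinitely often. Fix this sequence. For arbitrary $z\in\mathbb R^n$, apply one more pulse in direction $z$ and define $F(z)\triangleq x(t_0+2k)/a_k$. This map is regular and satisfies (17).

Adding $c\mathbf 1$ to $z$ changes no relative state and no control input, so $F$ is equivariant. For locality, suppose that $x_j(t_0+s')$ depends only on $z$ in $\mathcal B_{s'}(j)$ for all $j$ and all $0\le s'\le s$. By (5), $u_i(t_0+s)$ then depends only on $z$ in $\mathcal B_{s+1}(i)$, and so does $x_i(t_0+s+1)$. By induction, $F$ is $2k$-local.

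For a linear controller, $F$ is affine, and its linear part $\frac12(F(z)-F(-z))$ has the same properties.

Finally, take $k=1$. Neither control input during the last pulse depends on $z$, so $F(z)=F(0)+z$. Applying (17) to $\pm z$ gives $|z|_p\le\gamma/a_1$ on the unit ball. The vector $z=2^{-1/p}(1,-1,0,\dots,0)^{\mathrm T}$ has $|z|_p=\|z\|_p=1$, and hence $\gamma\ge a_1$. $\square$

For the rest of this section, let $1<p<\infty$. Let $\sigma_p$ be the $L_p$ norm of a standard Gaussian variable, and define
$$\beta\triangleq480^{-2},\qquad\delta_p\triangleq\frac{\beta}{6(2\sigma_p+1)(\sigma_{p'}+1)}.$$

**Assumption V.1.** For some integer $r\ge1$, there is a regular, equivariant, $r$-local map $F$ with $|F(z)|_p\le\delta_p$ whenever $\|z\|_p\le1$.

The next four lemmas show that this assumption forces $\rho\le4r$.

**Lemma V.2.** Under Assumption V.1, $|\mathcal B_{2r}(A)|\ge\min\{n/2,\,100|A|\}$ for every set $A$.

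**Proof.** Suppose that $A\neq\emptyset$ and $|\mathcal B_{2r}(A)|<n/2$. Let $S\triangleq\mathcal B_r(A)$, $h\triangleq|S|^{-1/p}$, and $y\triangleq F(h\mathbf 1_S)-F(0)$.

By locality and equivariance, $y_i=h$ on $A$. Also, $y_i=0$ outside $\mathcal B_{2r}(A)$, which accounts for at least $|A|$ nodes. Thus $\frac12h|A|^{1/p}\le|y|_p\le2\delta_p$. It follows that $|S|\ge(4\delta_p)^{-p}|A|\ge100|A|$. $\square$

Let $\mathcal C$ be the compact convex set of symmetric matrices $\Sigma\succeq0$ whose diagonal entries are at most one.

**Lemma V.3.** Under Assumption V.1, there is an $r$-local matrix $\Phi$ with $\Phi\mathbf 1=\mathbf 1$ such that the rows $E_i$ of $E\triangleq P\Phi$ satisfy
$$f(\Phi,\Sigma)\triangleq\sum_i\bigl(E_i\Sigma E_i^{\mathrm T}\bigr)^{1/2}\le\beta n\qquad\text{for all }\Sigma\in\mathcal C.\tag{18}$$

**Proof.** First fix $\Sigma\in\mathcal C$, and let $H\triangleq((\Sigma+I)/2)^{1/2}$. This matrix is nonsingular, and its rows have Euclidean norm at most one. Hence $N(g)\triangleq n^{-1/p}\|Hg\|_p$ is a norm that is 1-Lipschitz with respect to $\|\cdot\|_2$.

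Let $g$ be a standard Gaussian vector with density $\varphi$, so that $\mathbb EN(g)\le\sigma_p$. Set $L\triangleq2\sigma_p+1$ and
$$\psi(g)\triangleq\min\{1,\max\{0,L-N(g)\}\}.$$
Markov's inequality gives $\mathbb E\psi\ge\frac12$. Thus $\nu\triangleq\psi\varphi/\mathbb E\psi$ is a Lipschitz probability density with compact support. Almost everywhere,
$$-\nabla\nu=s\varphi,\qquad s(g)\triangleq\frac{\psi(g)g-\nabla\psi(g)}{\mathbb E\psi}.$$
The vector $s(g)$ vanishes when $N(g)>L$. Since $\|\nabla\psi\|_2\le1$, every Euclidean unit vector $e$ satisfies
$$\bigl(\mathbb E|s(g)^{\mathrm T}e|^{p'}\bigr)^{1/p'}\le2(\sigma_{p'}+1).\tag{19}$$

We now rescale and smooth $F$. With $\lambda\triangleq Ln^{1/p}$, let
$$\tilde F(z)\triangleq\lambda F(z/\lambda),\qquad\bar F(y)\triangleq\int\tilde F(y+Hg)\,\nu(g)\,\mathrm dg.$$
The map $\bar F$ is $r$-local and equivariant. It is continuously differentiable, being the convolution of a locally bounded map with a compactly supported Lipschitz kernel. Its Jacobian $\Phi$ at zero is therefore $r$-local and satisfies $\Phi\mathbf 1=\mathbf 1$.

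Differentiating $\bar F(He)=\int\tilde F(Hg)\nu(g-e)\,\mathrm dg$ at $e=0$ gives
$$P\Phi H=\mathbb E\bigl[Y\,s(g)^{\mathrm T}\bigr],$$
where $Y\triangleq P\tilde F(Hg)$ if $N(g)\le L$ and $Y\triangleq0$ otherwise. Assumption V.1 gives $\|Y\|_p\le2\lambda\delta_p$. By (19) and Hölder's inequality,
$$\sum_i\|E_iH\|_2\le2(\sigma_{p'}+1)\sum_i\bigl(\mathbb E|Y_i|^p\bigr)^{1/p}\le4(\sigma_{p'}+1)L\delta_pn=\tfrac23\beta n.$$
Since $2H^2\succeq\Sigma$, we obtain $f(\Phi,\Sigma)\le\frac{2\sqrt2}3\beta n$.

So far, $\Phi$ depends on $\Sigma$. The function $f$ is continuous, concave in $\Sigma\in\mathcal C$, and convex on the affine space of $r$-local matrices with $\Phi\mathbf 1=\mathbf 1$. Because $\mathcal C$ is compact and convex, Sion's minimax theorem [16] gives
$$\inf_\Phi\max_\Sigma f=\max_\Sigma\inf_\Phi f\le\tfrac{2\sqrt2}3\beta n<\beta n,$$
which proves (18). $\square$

The rows of $\Phi$ are close to a common row on average, but that row need not be uniform. The next lemma removes it by multiplying with a transpose. The first half of the proof is a factorization of Grothendieck–Pietsch type [17].

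**Lemma V.4.** Under Assumption V.1, there is a $2r$-local matrix $\Psi$ with $\|\Psi-J\|_2\le\frac1{40}$.

**Proof.** Take $\Phi$ and $E$ from Lemma V.3. Let $\Sigma_*$ maximize $\sum_i(E_i\Sigma E_i^{\mathrm T}+\beta^2)^{1/2}$ over $\mathcal C$, and let $\omega_i>0$ be the $i$-th summand at $\Sigma_*$. By (18), $\sum_i\omega_i\le2\beta n$. First-order optimality gives
$$\sum_i\frac{E_i\Sigma E_i^{\mathrm T}}{\omega_i}\le\sum_i\frac{E_i\Sigma_*E_i^{\mathrm T}}{\omega_i}\le2\beta n,\qquad\Sigma\in\mathcal C.$$

The set $S\triangleq\{i:\omega_i\le1\}$ omits at most $2\beta n$ nodes. Let $E_S$ and $\Phi_S$ be obtained by setting the rows outside $S$ to zero. Then $\operatorname{tr}(E_S^{\mathrm T}E_S\Sigma)\le2\beta n$ on $\mathcal C$. For $M\succeq0$, semidefinite duality gives
$$\max_{\Sigma\in\mathcal C}\operatorname{tr}(M\Sigma)=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq M\},$$
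since both programs are strictly feasible. Apply this to $M=E_S^{\mathrm T}E_S$ and add $\beta I$ to the minimizer. We obtain a positive-definite diagonal matrix $\Lambda$ with
$$\operatorname{tr}\Lambda\le3\beta n,\qquad\|E_S\Lambda^{-1/2}\|_2\le1.$$

Write $\Phi=\mathbf 1\pi^{\mathrm T}+E$, where $\pi\triangleq\Phi^{\mathrm T}\mathbf 1/n$, and let $v\triangleq\Lambda^{-1/2}\pi$. Since $\pi^{\mathrm T}\mathbf 1=1$, the Cauchy–Schwarz inequality gives $1\le\|v\|_2^2\operatorname{tr}\Lambda$. Hence $n\|v\|_2^2\ge1/(3\beta)$. Consider
$$B\triangleq\frac{\Phi_S\Lambda^{-1/2}}{\sqrt n\|v\|_2}=\frac{\mathbf 1_Sv^{\mathrm T}+E_S\Lambda^{-1/2}}{\sqrt n\|v\|_2},\qquad B_0\triangleq\frac{\mathbf 1v^{\mathrm T}}{\sqrt n\|v\|_2}.$$
The matrix $B$ is $r$-local, $B_0B_0^{\mathrm T}=J$, and
$$\|B-B_0\|_2\le\sqrt{2\beta}+\sqrt{3\beta}\le\tfrac1{120}.$$
Thus $\Psi\triangleq BB^{\mathrm T}$ has the required properties. $\square$

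It remains to make the row sums exact.

**Lemma V.5.** Under Assumption V.1, $\rho\le4r$.

**Proof.** Let $A_0\triangleq\{i:(\Psi\mathbf 1)_i<\frac12\}$. Since $\|\Psi\mathbf 1-\mathbf 1\|_2\le\sqrt n/40$, we have $|A_0|\le n/400$. Lemma V.2 then gives $|\mathcal B_{2r}(A)|\ge100|A|$ for every $A\subseteq A_0$. By Hall's marriage theorem, applied to 100 copies of each node of $A_0$, there are disjoint sets $S_i\subseteq\mathcal B_{2r}(i)$, $i\in A_0$, each of size 100.

Define the $i$-th row of $\Theta$ as $\mathbf 1_{S_i}^{\mathrm T}/100$ if $i\in A_0$. Otherwise, define it as the $i$-th row of $\Psi$ divided by $(\Psi\mathbf 1)_i$. Then $\Theta$ is $2r$-local and $\Theta\mathbf 1=\mathbf 1$. The rows indexed by $A_0$ are orthogonal and have norm $\frac1{10}$. Therefore,
$$\|\Theta-J\|_2=\|\Theta P\|_2\le2\|\Psi P\|_2+\tfrac1{10}\le0.15.$$
The matrix $Q\triangleq(I-\Theta)^{\mathrm T}(I-\Theta)$ is symmetric and $4r$-local, and $Q\mathbf 1=0$. Since $I-\Theta=P-(\Theta-J)$, we have $\|Q-P\|_2\le0.3+0.15^2<\frac12$. $\square$

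### B. Main Result

**Theorem V.1.** Let $\mathcal G$ be any connected undirected graph with $n\ge2$, and let $1<p<\infty$. For all $w^*>0$ and $\dot w^*\ge0$,
$$\frac{\delta_p}{256}\min\{\rho w^*,\rho^2\dot w^*\}\ \le\ \mathcal E_p\ \le\ 26(2p+3)^2\min\{\rho w^*,\rho^2\dot w^*\}.\tag{20}$$
The lower bound holds even if $x_0=0$ is known. The upper bound is achieved by (7)–(10).

**Proof.** The upper bound is Theorem IV.1, since $T\le(2p+3)\rho$.

For the lower bound, we may assume $\dot w^*>0$. Let $\gamma$ be as in Lemma V.1, and note that the minimum in (20) is $a_\rho$. If $\rho\le8$, then $\gamma\ge a_1\ge a_\rho/64$.

Otherwise, let $k\triangleq\lfloor(\rho-1)/8\rfloor$, so that $8k<\rho\le16k$. If $\gamma/a_k\le\delta_p$, then Assumption V.1 holds with $r=2k$. Lemma V.5 would give $\rho\le8k$, a contradiction. Hence $\gamma>\delta_pa_k\ge\delta_pa_\rho/256$. $\square$

**Remark V.1.** The lemmas also settle the corresponding question without disturbances. Consider regular equivariant maps with $|F(z)|_p\le\frac12|z|_p$ for all $z$. Their least radius is at most $(2p+3)\rho$ by Lemma IV.1. Iterating such a map and applying Lemma V.5 shows that its radius is at least $\rho/(4\lceil\log_2(1/\delta_p)\rceil)$.

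**Remark V.2.** For $p=\infty$, the order in (20) holds with $D$ in place of $\rho$. The upper bound follows from $\mathcal Q=P$ and $T=D$. For the lower bound, let $4k<D$, and let $z$ be the indicator of $\mathcal B_{2k}(i)$ for an endpoint $i$ of a diameter. In Lemma V.1, $F(z)-F(0)$ takes both values $1$ and $0$, so $\gamma\ge a_k/4$. The bound $\gamma\ge a_1$ covers $D\le4$. For $p=1$, we prove only the upper bound.

## VI. Estimates of the Localization Radius

Define the *expansion radius* $R$ as the least integer $r\ge1$ such that $|\mathcal B_r(A)|\ge\frac32|A|$ whenever $|A|\le n/2$. We use three known results.

**Lemma VI.1** ([18, Theorem A]). If $|\mathcal B_1(A)\setminus A|\ge h|A|$ whenever $|A|\le n/2$, then there is a 1-local, symmetric, stochastic matrix whose second largest eigenvalue is at most $1-ch^2/\log n$. Here $c>0$ is universal.

**Lemma VI.2** ([19], [20]). Let $\mu$ be the uniform probability measure on $\mathbb Z_2^d$, and let $0<\theta<1$. Let $N_\theta$ average a function over independent flips of each coordinate with probability $(1-\theta)/2$. Then, for all sets $A$ and $B$,
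$$\|N_\theta\mathbf 1_A\|_{L_2(\mu)}\le\mu(A)^{1/(1+\theta^2)},\qquad\langle\mathbf 1_B,N_\theta\mathbf 1_A\rangle_\mu\ge\bigl(\mu(A)\mu(B)\bigr)^{1/(1-\theta)}.$$

**Lemma VI.3** (Landau–Kolmogorov, see [21]). If $q$ is smooth on $[0,\infty)$ and both $q$ and $q^{(K)}$ are bounded, then
$$\|q^{(j)}\|_\infty\le C_K\|q\|_\infty^{1-j/K}\|q^{(K)}\|_\infty^{j/K},\qquad0\le j<K,$$
where $C_K$ depends only on $K$.

**Proposition VI.1.** There is a universal constant $C$ such that
$$\frac{D}{C\log n}\le R\le\rho\le\min\Bigl\{D,\ \bigl\lceil\sqrt{\lambda_n/\lambda_2}\,\bigr\rceil,\ CR\sqrt{\log n}\Bigr\}.$$

**Proof.** Every ball grows by a factor of at least $\frac32$ per $R$ hops until it contains more than half of the nodes. Two such balls intersect, which gives the first inequality.

Let $Q$ be a $\rho$-local solution of (1), and let $|A|\le n/2$. The vector $y=(I-Q)\mathbf 1_A$ is supported in $\mathcal B_\rho(A)$ and has sum $|A|$. Moreover,
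$$\|y\|_2^2\le\|J\mathbf 1_A\|_2^2+\tfrac14\|P\mathbf 1_A\|_2^2\le\tfrac58|A|.$$
The Cauchy–Schwarz inequality gives $|\mathcal B_\rho(A)|\ge\frac85|A|$, so $R\le\rho$.

Next, let $M\succeq0$ be $r$-local, with kernel spanned by $\mathbf 1$ and other eigenvalues in $[a,\varkappa a]$. Let $k=\lceil\sqrt\varkappa\,\rceil$. The Chebyshev polynomial satisfies $T_k(1+s)\ge1+k^2s$ for $s\ge0$. After rescaling, it gives a polynomial $q$ of degree $k$ with $q(0)=1$ and $|q|\le\frac12$ on $[a,\varkappa a]$. Then $I-q(M)$ satisfies (1), so $\rho\le r\lceil\sqrt\varkappa\,\rceil$.

Taking $M=\mathcal L$ gives the spectral bound. For the last bound, apply Lemma VI.1 with $h=\frac12$ to the graph joining nodes at distance at most $R$, and let $M$ be the identity minus the resulting matrix. $\square$

The two radii are not equivalent.

**Theorem VI.1.** For every $k\ge1$, there is a connected graph with $R=1$ and $\rho>k$.

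**Proof.** We use a random Cayley graph, as in [22]. Sampled noise graphs are used for a related purpose in [23].

Fix a small $\eta>0$, to be chosen in terms of $k$, and let $\theta\triangleq1-2\eta$. For large $d$, draw $d^2$ generators in $\mathbb Z_2^d$ whose entries independently equal one with probability $\eta$. Join two nodes of $\mathbb Z_2^d$ when they differ by a generator. Let $M$ average a function over shifts by the generators. With probability tending to one, the following hold:

- (a) $\|M-N_\theta\|_2\le2/\sqrt d$.
- (b) Every sum $y$ of $j\le k$ distinct generators has Hamming weight $|y|$ satisfying $\bigl||y|/d-\nu_j\bigr|\le d^{-1/3}$, where $\nu_j\triangleq(1-\theta^j)/2\le k\eta$.

Indeed, the Fourier basis diagonalizes both operators in (a). Hoeffding's inequality and a union bound give failure probabilities at most $2^{d+1}e^{-2d}$ for (a) and $2(d^2+1)^ke^{-2d^{1/3}}$ for (b). Fix generators with both properties.

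First, we show that $R=1$. Choose $\mu_0>0$ with $\mu_0^{1/(1+\theta^2)-1/2}\le\frac14$. If $\mu(A)\le\mu_0$ and $d\ge64$, then (a) and Lemma VI.2 give $\|M\mathbf 1_A\|_{L_2(\mu)}\le\frac12\mu(A)^{1/2}$. The function $M\mathbf 1_A$ has mean $\mu(A)$ and is supported in $\mathcal B_1(A)$. Hence $\mu(\mathcal B_1(A))\ge4\mu(A)$.

If $\mu(A)>\mu_0$, let $B$ be the complement of $\mathcal B_1(A)$. Since $\langle\mathbf 1_B,M\mathbf 1_A\rangle_\mu=0$, we have $(\mu_0\,\mu(B))^{1/(1-\theta)}\le2/\sqrt d$. Thus $\mu(B)\le\frac14$ for large $d$. The two cases give $R=1$, which also implies connectedness.

Now suppose that $\rho\le k$. Averaging $I-Q$ over the translations of $\mathbb Z_2^d$ gives a convolution with a kernel $\phi$ supported on sums of at most $k$ distinct generators. Its eigenvalues $\hat\phi(\xi)=\sum_y\phi(y)(-1)^{\xi\cdot y}$ satisfy $\hat\phi(0)=1$ and $|\hat\phi(\xi)|\le\frac12$ for $\xi\ne0$. Parseval's identity gives $\sum_y\phi(y)^2\le1$, so
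$$\sum_y|\phi(y)|\le(d^2+1)^{k/2}\le(2d)^k.$$

For $s\ge0$, let $q(s)\triangleq\sum_y\phi(y)e^{-s|y|/d}$. This is the mean of $\hat\phi(\xi)$ when the entries of $\xi$ independently equal one with probability $(1-e^{-s/d})/2$. Therefore, for large $d$,
$$q(0)=1,\qquad\|q\|_\infty\le1,\qquad q(2)\le\frac12+\frac12\Bigl(\frac{1+e^{-2/d}}2\Bigr)^d<0.7.\tag{21}$$

Consider the differential operator $\mathcal D\triangleq\prod_{j=0}^k(\mathrm d/\mathrm ds+\nu_j)^{3k+1}$, of order $K=(k+1)(3k+1)$. By (b),
$$\|\mathcal Dq\|_\infty\le(2d)^kd^{-(3k+1)/3}=2^kd^{-1/3}.$$
The lower-order coefficients of $\mathcal D$ are nonnegative and sum to at most $(1+k\eta)^K-1$. Lemma VI.3 now gives
$$\|q^{(K)}\|_\infty\le2^kd^{-1/3}+C_K\bigl((1+k\eta)^K-1\bigr)\bigl(1+\|q^{(K)}\|_\infty\bigr).$$
Thus $\|q^{(K)}\|_\infty$ can be made arbitrarily small by choosing first $\eta$ small and then $d$ large. Applying Lemma VI.3 again, we can ensure $\|q'\|_\infty\le0.1$. Then $q(2)\ge0.8$, which contradicts (21). $\square$

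By Theorem V.1, no admissible controller has an accuracy that is uniform over these graphs when $1<p<\infty$ and $\dot w^*>0$, although they have no sparse vertex cuts.

## VII. Linear Controllers

Remark IV.1 and Theorem V.1 show that linear controllers are order-optimal for $p=2$. We now show that this fails for all other $1<p<\infty$. Let $\mathcal G$ be the hypercube $\mathbb Z_2^d$, and let $\vartheta_p\triangleq\arcsin|1-2/p|$. The next proof uses the classical growth estimate for polynomials outside a lens, which is applied to other hypercube inequalities in [24].

**Lemma VII.1.** Let $1<p<\infty$. Let $\vartheta=0$ or $0<\vartheta<\vartheta_p$, and set $\alpha\triangleq\pi/(2\pi-2\vartheta)$. If $\Phi$ is $r$-local with $r\ge1$, $\Phi\mathbf 1=\mathbf 1$, and $\|P\Phi\|_p\le\frac14$, then $r\ge cd^\alpha$. Here $c>0$ depends only on $p$ and $\vartheta$.

**Proof.** By averaging over translations, we may assume that $\Phi$ is a convolution with a kernel $\phi$, and then $P\Phi=\Phi-J$. The polynomial $q(t)\triangleq\sum_y\phi(y)t^{|y|}$ has degree at most $r$, and $q(1)=1$.

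A real matrix has the same $\ell_p$ norm on complex vectors, because $|z|^p$ is a fixed multiple of the mean of $|\mathrm{Re}(e^{\mathrm i\theta}z)|^p$ over $\theta$. For real $\xi$ and $\eta$, let
$$a=\bigl(e^{\xi+\mathrm i\eta},\,e^{-\xi-\mathrm i\eta}\bigr)^{\mathrm T},\qquad b=\frac{\bigl(e^{(p-1)\xi-\mathrm i\eta},\,e^{-(p-1)\xi+\mathrm i\eta}\bigr)^{\mathrm T}}{2\cosh p\xi}.$$
Then $b^{\mathrm T}a=\|a\|_p\|b\|_{p'}=1$. Evaluating $(b^{\otimes d})^{\mathrm T}(\Phi-J)a^{\otimes d}$ gives
$$\Bigl|q(t)-\Bigl(\frac{1+t}2\Bigr)^d\Bigr|\le\frac14,\qquad t=b_1a_2+b_2a_1=\frac{\cosh((p-2)\xi-2\mathrm i\eta)}{\cosh p\xi}.\tag{22}$$
Hölder's inequality gives $|t|\le1$, so $|q(t)|\le\frac54$ at these points. For $\xi=0$, they fill $[-1,1]$. In particular,
$$q(1-2/d)\le\tfrac14+e^{-1}<\tfrac23.\tag{23}$$

For $p\ne2$ and fixed $\xi>0$, the points $t$ trace an ellipse with semiaxes
$$A=\frac{\cosh((p-2)\xi)}{\cosh p\xi},\qquad B=\frac{\sinh(|p-2|\xi)}{\cosh p\xi}.$$
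By the maximum principle, $|q|\le\frac54$ inside it. Given $t=1-\varrho e^{\mathrm i\varphi}$ with $|\varphi|\le\vartheta$, choose $(p\xi)^2=\varrho/\cos\vartheta_p$. As $\varrho\to0$, uniformly in $\varphi$,
$$\frac{(\mathrm{Re}\,t)^2}{A^2}+\frac{(\mathrm{Im}\,t)^2}{B^2}=1+\varrho\Bigl(\cos\vartheta_p-2\cos\varphi+\cos\vartheta_p\frac{\sin^2\varphi}{\sin^2\vartheta_p}\Bigr)+O(\varrho^2).$$
The coefficient of $\varrho$ is at most $2(\cos\vartheta_p-\cos\vartheta)<0$. Hence there is $s_0>0$, depending only on $p$ and $\vartheta$, such that
$$|q(1-s)|\le\tfrac54\quad\text{for}\quad|s|\le s_0,\ \ |\arg s|\le\vartheta.\tag{24}$$
For $\vartheta=0$ and any $p$, (24) holds with $s_0=1$.

The sector in (24) contains the lens $|\arg(s/(s_0-s))|\le\vartheta$. The function $\Omega(s)\triangleq(s/(s-s_0))^\alpha$ maps the exterior of this lens conformally onto the right half-plane, with $\Omega(\infty)=1$. The maximum principle, applied to $q(1-s)\bigl((1-\Omega)/(1+\Omega)\bigr)^r$, gives
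$$|q(1-s)|\le\frac54\Bigl|\frac{1+\Omega(s)}{1-\Omega(s)}\Bigr|^r$$
outside the lens.

Let $s_1\triangleq\frac12s_0(2r)^{-1/\alpha}$. For $|s|\le s_1$, we have $|\Omega(s)|\le1/(2r)$ outside the lens, so $|q(1-s)|\le4$ on the whole disk. The Schwarz lemma gives $|q(1-s)-1|\le5|s|/s_1$ there. Either $s_1<2/d$, or this estimate and (23) give $s_1<30/d$. In both cases, $r\ge cd^\alpha$. $\square$

**Theorem VII.1.** On the $d$-dimensional hypercube, $\rho$ has order $\sqrt d$. Hence $\mathcal E_p$ has order $\min\{\sqrt d\,w^*,\,d\,\dot w^*\}$ for each $1<p<\infty$. If $p\ne2$ and $\frac12<\alpha<\pi/(2\pi-2\vartheta_p)$, then every linear admissible controller has ultimate bound at least
$$c\min\{d^\alpha w^*,\,d^{2\alpha}\dot w^*\},$$
where $c>0$ depends only on $p$ and $\alpha$.

**Proof.** Since $\lambda_n/\lambda_2=d$, Proposition VI.1 gives $\rho\le\lceil\sqrt d\,\rceil$. The matching lower bound follows from Lemma VII.1 with $p=2$, $\vartheta=0$, and $\Phi=(I-Q)^2$.

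For the second claim, we may assume $\dot w^*>0$. Let $\gamma$ exceed the ultimate bound of a linear controller. Lemma V.1 gives a $2k$-local matrix $\Phi$ with $\Phi\mathbf 1=\mathbf 1$ and $\|P\Phi\|_p\le2\gamma/a_k$. By Lemma VII.1, $\gamma>a_k/8$ whenever $2k<cd^\alpha$. Take the largest such $k$, or use $\gamma\ge a_1$ if there is none. $\square$

## VIII. Illustrative Examples

In the following examples, $1<p<\infty$ is fixed.

*Example 1: Cycles.* An arc with $\lfloor n/2\rfloor$ nodes shows that $R\ge\lfloor n/2\rfloor/4$, while $\rho\le D\le n/2$. Thus $\mathcal E_p$ has order $\min\{nw^*,n^2\dot w^*\}$. By comparison, the protocol $u=-\frac14\mathcal Lx$ has a steady-state disagreement of order $n^2w^*$ under a constant disturbance along an eigenvector for $\lambda_2$.

For the six-agent cycle used in [1], the nonzero Laplacian eigenvalues are $1$, $3$, and $4$. By symmetry, the best one-hop approximation of $P$ with zero row sums is a multiple of $\mathcal L$, and its error is $3/5$. Proposition VI.1 then gives $\rho=2$. $\triangle$

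*Example 2: Stars.* A star with $n\ge3$ has $\lambda_n/\lambda_2=n$ but $\rho\le2$. Its optimal ultimate bound has order $\min\{w^*,\dot w^*\}$ for every $n$. A poorly conditioned Laplacian is therefore not in itself an obstacle. $\triangle$

*Example 3: Graphs of Bounded Degree.* Consider a family with degrees at most $\Delta$, and fix $w^*,\dot w^*>0$. If $\lambda_2$ is bounded away from zero, then $\rho$ is bounded, although $D$ grows like $\log n$. Conversely, if $\rho$ is bounded, then so is $R$, and
$$\tfrac12|A|\le|\mathcal B_R(A)\setminus A|\le(1+\Delta+\dots+\Delta^{R-1})\,|\mathcal B_1(A)\setminus A|$$
for $|A|\le n/2$. Cheeger's inequality then bounds $\lambda_2$ away from zero. Hence accuracy independent of the network size is achievable exactly when the family consists of expanders. Theorem VI.1 shows that vertex expansion is no longer sufficient without the degree bound. $\triangle$

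## IX. Conclusions

We have determined the order of the best consensus and formation accuracy under persistent disturbances for discrete-time single integrators on every connected undirected graph, in each $\ell_p$ norm with $1<p<\infty$. The answer depends on the graph only through the radius at which the consensus projection can be localized. Integral action through such a projection, the design idea of [1], attains this order. For $p\ne2$, the controller must in general be nonlinear.

The lower bound allows full knowledge of the graph, exact measurements, and unrestricted messages, so it also applies to controllers with fewer resources. The upper bound uses these resources. The lower bound for $p=1$, the effect of limited message sizes, and the largest possible growth of $\rho/R$ are not settled here.
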